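# Network-Independent Leader-follower Control with Nominal and Linear IQC-Constrained Coupling Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies leader-follower tracking for identical linear agents on undirected graphs. Neighbors interact through a known linear term and through one uncertain causal linear operator, which is common to all edges, may vary in time, and obeys an integral quadratic constraint (IQC). The agent dimension is part of the problem data. We show that no algorithm can approximate, within any constant factor, the largest uncertainty gain that a given protocol tolerates on all networks of degree at most three. This holds even for a scalar uncertainty. For vector uncertainty and networks of unrestricted degree, we show that the existence of a static or dynamic linear time-invariant consensus protocol that is robust on every network is undecidable. The proofs treat the network and the uncertainty as the two players of a nonlocal game, and use the theorem MIP\* = RE.

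## I. Introduction

A consensus protocol is normally designed from the model of one agent and is then expected to work on networks of any size. If the closed loop contains a single symmetric graph matrix, diagonalization reduces it to a family of systems of the size of one agent [4]. Robustness can be treated in a similar way [5].

Physical coupling obstructs this reduction. It acts through the Laplacian $L$, while a leader-follower protocol acts through $L+G$, where $G$ marks the agents that observe the leader. These matrices need not commute. Cheng and Ugrinovskii [1], [2] described the coupling by an uncertain linear operator subject to an IQC, and obtained linear matrix inequalities (LMIs) sufficient for guaranteed cost tracking. Turan, Xu and Ferrari-Trecate [3] studied known coupling in leaderless networks, assuming commuting graph matrices for agents of order above one.

One would like a test that covers all networks and is exact, or at least has bounded conservatism. This seems plausible, since for a single system scaled small-gain tests are exact against structured time-varying uncertainty [6], [7].

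The contribution of this paper is to rule out such a test when the coupling has both a known and an uncertain part.

- **Analysis (Theorem 1).** No algorithm separates protocols that keep a size-independent cost bound under arbitrarily large prescribed uncertainty from protocols that a unit uncertainty destabilizes. One scalar uncertainty and networks of degree three suffice.
- **Synthesis (Theorem 2).** With vector uncertainty and unrestricted degree, the same gap holds for the existence of a protocol, even if dynamic protocols of any order are allowed.

The known part matters. Without it, an elementary formula gives the margin over all networks (Theorem 3).

Familiar negative results in linear robust control include the NP-hardness of the structured singular value [8] and the undecidability of boundedness for switched systems [9], [10]. The latter concerns a threshold: the joint spectral radius can still be computed to any accuracy. Here no constant factor is attainable.

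Our starting point is a step in [1], where linearity is used to commute the uncertain operator with the graph matrices. The network and the uncertainty thus act on different factors of a tensor product, as do the players of a nonlocal game. The value of such a game is uncomputable by the theorem of Ji, Natarajan, Vidick, Wright and Yuen [11]. Nonlocal games have previously yielded uncomputability results for operator norms [14], following [13], and for finite graphs [15].

Several of our tools adapt known ideas: approximation of representations by permutations [16], [17], transfer of information through signs [18], lifting of matrix units [19], and periodic destabilizing perturbations [6], [7]. The new steps are the encoding of a game in a pinned graph and a single uncertainty, and a plant on which every robust protocol must preserve this encoding.

Section II states the problem and constructs the encoding. Section III proves the theorems, Section IV gives examples, and Section V concludes.

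## II. Problem Formulation and Preliminaries

### A. Graph theory

A *network* is a simple connected undirected graph on $N$ nodes with a nonempty set of pinned nodes. Its Laplacian is $L$, and $G=\mathrm{diag}(g_i)$ is the 0–1 indicator of the pinned nodes. Then $M=L+G>0$. The *degree* of a network is its largest node degree, and $N_i$ is the set of neighbors of node $i$.

A prime denotes transposition and $\rho$ the spectral radius. Matrices acting on the node index commute with operators acting on an agent's signals, and we often omit identity factors in Kronecker products.

Let $\pi_1,\dots,\pi_m$ be permutations of a finite set $\Omega$, identified with their matrices. The associated *model graph* has nodes $(s_i,o)$ for $1\le i\le 2m+1$ and $(c_j,o)$ for $0\le j\le m$, where $o\in\Omega$. Its edges are
$$(s_i,o)\sim(s_{i+1},o),\qquad (c_0,o)\sim(s_1,o),\qquad (s_{2j},o)\sim(c_j,o)\sim(s_{2j+1},\pi_jo)\quad(j\ge1).$$
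Exactly the nodes $(c_j,o)$ are pinned. The degree is three, and the graph is connected if the permutations act transitively.

Each unpinned node $s$ has one pinned neighbor $c$, and each pinned node has at most two neighbors. Summing $u_s^2\le2(u_s-u_c)^2+2u_c^2$ therefore gives $M\ge I/5$.

A *polynomial* will mean a noncommutative polynomial in symbols $\Lambda,G$ with rational coefficients. Transposition reverses words. Given an integer $\bar\lambda\ge6$, a pair of real matrices $(\Lambda,G)$ is *admissible* if $\Lambda=\Lambda'$, $\|\Lambda\|\le\bar\lambda$, and $G$ is an orthogonal projection. The coefficients of a polynomial give a computable bound on its norm at all admissible pairs. The pair $(L,G)$ of a model graph is called a *model pair*.

Define
$$\begin{aligned}V_0&=2G-G\Lambda G, & V_1&=-(I-G)\Lambda V_0,\\ V_2&=(I-G)(2-\Lambda)V_1,\qquad & V_{i+1}&=(I-G)(3-\Lambda)V_i-V_{i-1}\quad(2\le i\le2m).\end{aligned}\tag{1}$$
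At a model pair, $GLG$ is diagonal, with entries 1 over $c_0$ and 2 over the other $c_j$. So $V_0$ projects onto the *root fibre* $\mathbb R^{\{c_0\}\times\Omega}\cong\mathbb R^\Omega$. By induction, $V_i$ sends $(c_0,o)$ to $(s_i,o)$ and annihilates the other basis vectors. Hence $V_{2j+1}'\Lambda G\Lambda V_{2j}$ acts as $\pi_j$ on the root fibre and as zero on its complement.

These polynomials can be made contractive. If $\|P\|^2\le2k+1$ at all admissible pairs, where $k\ge1$, replace $P$ by
$$P\Big(\frac{2k+1-P'P}{2k}\Big)^k.\tag{2}$$
On $[0,\sqrt{2k+1}]$, the nonnegative function $t\big((2k+1-t^2)/2k\big)^k$ has maximum 1, attained at $t=1$. So (2) is a contraction at every admissible pair, and it equals $P$ wherever $P$ is a partial isometry. Let $U_0$ and $U_j$ be obtained in this way from $V_0$ and $V_{2j+1}'\Lambda G\Lambda V_{2j}$.

### B. Problem Formulation

The leader obeys $\dot x_0=Ax_0$, and the followers obey
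$$\dot x_i=Ax_i+B_1u_i+\sum_{j\in N_i}\Big(A_0(x_j-x_i)+B_2\,\varphi\big(C(x_j-x_i)\big)\Big).\tag{3}$$
The model of [1] has $A_0=0$ and $C=I$. The matrix $C$ appears in [2], and a known coupling $A_0$ appears in [3].

**Assumption 1.** The operator $\varphi:L_{2e}^{n_z}\to L_{2e}^{n_w}$ is linear and satisfies
$$\int_0^\tau\|\varphi(y)\|^2dt\le\gamma^2\int_0^\tau\|y\|^2dt\qquad\text{for all }y\text{ and all }\tau>0.\tag{4}$$
In particular, $\varphi$ is causal. We write $\Xi_\gamma$ for this class.

Agent $i$ measures $\eta_i=\sum_{j\in N_i}(x_j-x_i)+g_i(x_0-x_i)$. A *protocol* is
$$u_i=-K\eta_i\quad\text{(static)},\qquad\text{or}\qquad\dot\zeta_i=A_c\zeta_i+B_c\eta_i,\quad u_i=-C_c\zeta_i-K\eta_i\quad\text{(dynamic)}.\tag{5}$$
Put $e_i=x_0-x_i$ and $v=-u$. Then $\eta=Me$, and linearity of $\varphi$ gives
$$\dot e=Ae-LA_0e+B_1v-LB_2w,\qquad z=Ce,\qquad w_i=\varphi(z_i).\tag{6}$$
Let $\chi$ consist of $e$ and any protocol states. Write (5), (6) as $\dot\chi=\mathcal A\chi+\mathcal Bw$, $z=\mathcal C\chi$, and put $T(s)=\mathcal C(sI-\mathcal A)^{-1}\mathcal B$. Since $T$ is strictly proper, the closed loop has a unique solution for each initial state.

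For given $Q,R>0$, the cost of [1] is
$$\mathcal J=\int_0^\infty\big(e'(M\otimes Q)e+u'(I\otimes R)u\big)\,dt.$$
A protocol is *$\gamma$-robust* on a network if $\chi\in L_2$ for all $\varphi\in\Xi_\gamma$ and all initial states. For a static protocol this means $\mathcal J<\infty$. The *margin* $\gamma_D^*$ is the supremum of the $\gamma$ for which this holds on all networks of degree at most $D$. We allow $D=\infty$.

**Problem 1.** Given rational $A,A_0,B_1,B_2,C$, find a protocol that is 1-robust on every network.

A stronger requirement is the guaranteed cost bound
$$\sup_{\varphi\in\Xi_r}\mathcal J\le c\sum_{i=1}^N\|e_i(0)\|^2,\tag{7}$$
with $c$ independent of $N$. Our positive instances satisfy (7), and our negative instances are not even 1-robust. The results therefore apply to either requirement.

**Lemma 1.** Let $\mathcal A$ be Hurwitz and $d\ge1$. The protocol is not $\gamma$-robust on the network if either of the following holds.

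(i) Let $\mathcal F$ be the span of the sines and cosines of finitely many positive commensurate frequencies, with the mean-square norm. Let $T_{\mathcal F}$ be the steady-state action of $T$ on signals with components in $\mathcal F$. Some linear map $\Delta:(\mathcal F^{n_z})^d\to(\mathcal F^{n_w})^d$ with $\|\Delta\|\le\gamma$ satisfies $\rho\big((I_N\otimes\Delta)(T_{\mathcal F}\otimes I_d)\big)>1$.

(ii) Some complex matrix $\Delta$ with $\|\Delta\|\le\gamma$ satisfies $\rho\big((I_N\otimes\Delta)(T(s)\otimes I_d)\big)>1$ at a point with $\operatorname{Re}s\ge0$.

*Proof.* (i) Divide time into slots of length $h$, a multiple of the common period, and group them into frames of $d$ slots. Define $\varphi$ as follows. It projects its input onto $\mathcal F^{n_z}$ in each slot of a frame, applies $\Delta$, and outputs the result during the next frame. Its output in the first frame is zero. Then $\varphi\in\Xi_\gamma$.

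At the start of a frame, record the coefficients of $w$ for that frame and the value of $\chi$. This record evolves by a fixed matrix $\Gamma_h$. Within a slot, $\chi$ is the steady-state response plus an exponentially decaying transient. As $h\to\infty$, the mean-square norm and the final value of the transient tend to zero, uniformly over records of norm one. Hence
$$\Gamma_h\to\begin{bmatrix}(I_N\otimes\Delta)(T_{\mathcal F}\otimes I_d)&0\\ *&0\end{bmatrix}.$$
Fix $h$ with $\rho(\Gamma_h)>1$. The range of $\Gamma_h$ then contains a record with an unbounded orbit.

It remains to excite this growth from an initial state. Consider the solutions that vanish before a time $\tau$ in the first frame and start from an arbitrary state at $\tau$. By variation of constants, the records they produce at the end of the first frame span a space containing the range of $\Gamma_h$. So one of these records has an unbounded orbit.

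The corresponding $\chi$ is not in $L_2$. Otherwise $w$ and $\dot\chi$ would be in $L_2$, and the records would be bounded. Moving the time origin to $\tau$ keeps $\varphi$ in $\Xi_\gamma$, which proves the claim.

(ii) The spectral radius is continuous and subharmonic in $s$ [20], and it tends to zero at infinity. It therefore exceeds 1 at some $\mathrm j\omega$ with $\omega\ne0$. Identify sinusoids of this frequency with their complex amplitudes and apply (i). ∎

### C. Associated Nonlocal Game

A *game* has finite sets of questions $x\in\mathsf X$, $y\in\mathsf Y$ and answers $a\in\mathsf A$, $b\in\mathsf B$. It also has a rational probability distribution $\mu(x,y)$ and a rule $\mathrm{win}(x,y,a,b)\in\{0,1\}$. Its entangled value is
$$\mathrm{val}=\sup\Big\|\sum_{x,y,a,b}\mu(x,y)\,\mathrm{win}(x,y,a,b)\,\mathsf P_{xa}\otimes\mathsf Q_{yb}\Big\|.\tag{8}$$
The supremum is over positive semidefinite matrices of any size with $\sum_a\mathsf P_{xa}\le I$ and $\sum_b\mathsf Q_{yb}\le I$. Let $\mathrm{val}_N$ be the supremum when the $\mathsf P_{xa}$ have size at most $N$.

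We use two standard facts.

- By the Schmidt decomposition, $\mathrm{val}_N$ is the same whether the $\mathsf Q_{yb}$ act on $\mathbb C^N$ or range over all Hilbert spaces.
- In (8) it suffices to use real orthogonal projections summing to $I$. Indeed, one completes the sums to $I$, applies Naimark dilation, and regards each complex space as a real one.

We rely on the following published results.

- [11]: An algorithm converts any Turing machine $\mathfrak M$ into a game with $\mathrm{val}=1$ if $\mathfrak M$ halts on the empty tape, and $\mathrm{val}\le1/2$ otherwise.
- [12, Theorem 1]: If $\mathrm{val}\le1/2$, the $k$-fold parallel repetition, $k\ge2$, has value at most $c\,s\,k^{-1/4}\log k$. Here $s$ is the bit length of the answers and $c$ is an absolute constant.

Repetition preserves the value 1. So from $\mathfrak M$ and a rational $\varepsilon>0$ we can compute a game such that
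$$\mathrm{val}=1\ \text{ if }\mathfrak M\text{ halts},\qquad\mathrm{val}\le\varepsilon\ \text{ otherwise}.\tag{9}$$

We normalize games so that $\mathsf A=\{\pm1\}^l$ and $y$ is uniform on $\mathsf Y=\{1,\dots,\nu\}$. To do this, add losing answers, discard questions of probability zero, and split each $y$ into equally likely copies. None of these steps changes the value.

Take $m=\max(4\nu,l|\mathsf X|)$ in Section II-A. Label $l|\mathsf X|$ of the polynomials $U_1,\dots,U_m$ as $U_{xi}$, and set
$$\alpha_{xa}=\prod_{i=1}^l\frac{I+a_iU_{xi}}2,\qquad E_{yb}=\nu\sum_{x,a}\mu(x,y)\,\mathrm{win}(x,y,a,b)\,\alpha_{xa}'\alpha_{xa}.\tag{10}$$
At any admissible pair, the parallelogram law gives $\sum_a\alpha_{xa}'\alpha_{xa}\le I$. Hence $0\le E_{yb}\le I$, and
$$\mathcal W=\nu^{-1}\sum_{y,b}E_{yb}\otimes\mathsf Q_{yb}$$
is an operator of the form in (8).

**Lemma 2.** Suppose $\mathrm{val}=1$. Then there are a connected model graph and real orthogonal projections $\mathsf Q_{yb}$ on some $\mathbb R^d$, with $\sum_b\mathsf Q_{yb}=I$, such that $\mathcal W$ has an eigenvalue greater than $1/2$ on (root fibre)$\,\otimes\,\mathbb R^d$.

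*Proof.* Choose real projections giving a norm above $1/2$ in (8), with $\mathsf P_{xa}$ of size $d_1\ge2$. The matrices $O_{xi}=\sum_aa_i\mathsf P_{xa}$ are orthogonal, and $\prod_i\frac12(I+a_iO_{xi})=\mathsf P_{xa}$.

Partition the unit sphere of $\mathbb R^{d_1}$ into cells $\mathcal S_o$, $o\in\Omega$, of equal measure and diameter at most $\delta$. Pick $p_o\in\mathcal S_o$. For each $O=O_{xi}$, the normalized measures of the sets $O\mathcal S_o\cap\mathcal S_{\bar o}$ form a doubly stochastic matrix. By Birkhoff's theorem its support contains a permutation $\pi=\pi_{xi}$, and then $\|Op_o-p_{\pi o}\|\le2\delta$. Take the unused permutations to be the identity.

Define $(Ju)(o)=\sqrt{d_1/|\Omega|}\;p_o'u$. Then $\|\pi J-JO\|\le2\delta\sqrt{d_1}$, and $J'J\to I$ as $\delta\to0$. It follows that $J'\alpha_{xa}'\alpha_{xa}J\to\mathsf P_{xa}$. For small $\delta$, the symmetric matrix $\mathcal W$ therefore has an eigenvalue above $1/2$. Since $\mathcal W$ is block diagonal over the orbits of the permutations, we can restrict to one orbit. ∎

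The next lemma turns a game into a feedback loop. The factors $\ell_1,\ell_2$ will account for the way signals enter and leave (6).

**Lemma 3.** Let $r\ge1$ and $\bar\lambda\ge6$ be integers, and let $(\ell_1,\ell_2)$ be $(1,\Lambda)$ or $(24-\Lambda,\,24+\Lambda)$. From a game one can compute a constant $\kappa$ and polynomials $X_k=\ell_1\tilde X_k\ell_2$, $k=1,\dots,q$, with the following properties.

(a) Suppose $\mathrm{val}_N\le(16r^3)^{-2}$. Take any admissible pair of size $N$, any orthogonal projections $\Pi_k$ summing to $I$ on a Hilbert space, and any operator $\Phi$ on that space with $\|\Phi\|\le r$. Then $I-\sum_kX_k\otimes\Phi\Pi_k$ has an inverse of norm at most $\kappa$.

(b) Suppose $\mathrm{val}=1$. Then there are a connected model graph and a real contraction $\Delta$ on some $\mathbb R^q\otimes\mathbb R^d$ with $\rho\big(\sum_kX_k\otimes\Delta\Pi_k\big)>1$. Here $\Pi_k=\mathbf e_k\mathbf e_k'\otimes I_d$, and the $\mathbf e_k$ are the coordinate vectors.

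*Proof. Construction.* Form the row and column
$$\mathbf V=[\,\ell_1V_{4i}\,]_{i=1}^{2\nu},\qquad\mathbf W_0=\mathrm{col}\big(V_{4i}'\ell_2/c_\ell\big)_{i=1}^{2\nu},$$
where $c_\ell=3$ in the first case and $c_\ell=564$ in the second. In a model graph, the fibres over distinct $s_{4i}$ are at distance at least four. The diagonal blocks of $L$ and $L^2$ on these fibres are $3I$ and $12I$. Hence the entries $P_{ij}$ of $\mathbf W_0\mathbf V-I_{2\nu}\otimes U_0$ vanish at model pairs.

We now suppress these entries at all other pairs. Compute $c>0$ such that $\Upsilon=\sum P_{ij}P_{ij}'\le cI$ at admissible pairs, and put $\Theta=(I-\Upsilon/c)^p$. This is a contraction, it equals $I$ at model pairs, and
$$\|\Theta P_{ij}\|^2\le c\max_{0\le t\le1}t(1-t)^{2p}\le c/(2p).$$
Put $\mathbf W=(I_{2\nu}\otimes\Theta)\mathbf W_0$ and $Z=I_{2\nu}\otimes\Theta U_0$. Choose $p$ so that, at all admissible pairs,
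$$\|\mathbf W\mathbf V-Z\|\le1/(56r^3).\tag{11}$$

Let $k$ range over the triples $(b,\theta,\bar\theta)\in\mathsf B\times\{\pm1\}^\nu\times\{\pm1\}^\nu$, and define
$$Y_k=\begin{bmatrix}0&\nu^{-1}\theta\bar\theta'\\ \mathrm{diag}_y(E_{yb})&0\end{bmatrix},\qquad X_k=2\mathbf VY_k\mathbf W.$$
Each $Y_k$ is a contraction. Given projections $\Pi_k$, put $\Sigma_y=\sum_k\theta_y\Pi_k$ and $\bar\Sigma_y=\sum_k\bar\theta_y\Pi_k$. Let $\Pi^b$ be the sum of the $\Pi_k$ whose first index is $b$. Then
$$\mathcal Y=\sum_kY_k\otimes\Pi_k=\begin{bmatrix}0&\mathcal Y_1\\\mathcal Y_2&0\end{bmatrix},\qquad\mathcal Y_1=[\nu^{-1}\Sigma_y\bar\Sigma_{\bar y}]_{y,\bar y},\qquad\mathcal Y_2=\mathrm{diag}_y\Big(\sum_bE_{yb}\otimes\Pi^b\Big)$$
is a contraction. Informally, $\mathcal Y_1$ puts a question to the uncertainty and $\mathcal Y_2$ checks its answer.

*Part (a).* For $\xi=(\xi_y)_y$, put $\psi=\nu^{-1/2}\Theta U_0\sum_y\bar\Sigma_y\xi_y$, so that $\|\psi\|\le\|\xi\|$. The operators $\mathsf Q_{yb}=r^{-2}\Sigma_y\Phi^*\Pi^b\Phi\Sigma_y$ are positive and satisfy $\sum_b\mathsf Q_{yb}\le I$. Since $E_{yb}^2\le E_{yb}$,
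$$\|\mathcal Y_2Z\Phi\mathcal Y_1\xi\|^2=\frac1\nu\sum_{y,b}\|(E_{yb}\otimes\Pi^b\Phi\Sigma_y)\psi\|^2\le r^2\langle\psi,\mathcal W\psi\rangle\le r^2\,\mathrm{val}_N\|\xi\|^2.$$

Let $\mathcal T=2\Phi\mathcal YZ$. Its cube is block off-diagonal, and both blocks contain the factor $\mathcal Y_2Z\Phi\mathcal Y_1$. Thus $\|\mathcal T^3\|\le8r^3\sqrt{\mathrm{val}_N}\le1/2$, and
$$\|(I-\mathcal T)^{-1}\|\le2(1+2r+4r^2)\le14r^2.$$
By (11), $I-2\Phi\mathcal Y\mathbf W\mathbf V$ has an inverse of norm at most $28r^2$. Finally,
$$\Big(I-\sum_kX_k\otimes\Phi\Pi_k\Big)^{-1}=I+\mathbf V\,(I-2\Phi\mathcal Y\mathbf W\mathbf V)^{-1}\,2\Phi\mathcal Y\mathbf W,$$
which yields a computable $\kappa$.

*Part (b).* Take the graph and the projections of Lemma 2, with an eigenvector $\mathcal W\psi=\beta\psi$, $\beta>1/2$. Write $\mathbb R^q=\mathbb R^{\mathsf B}\otimes\mathbb R^{\{\pm1\}^\nu}\otimes\mathbb R^{\{\pm1\}^\nu}$. Let $h_0$ be the constant unit vector on $\{\pm1\}^\nu$, and let $h_y(\theta)=\theta_yh_0(\theta)$. The vectors $h_0,\dots,h_\nu$ are orthonormal.

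Fix $b_0\in\mathsf B$. For $u\in\mathbb R^d$, define
$$J_{1y}u=\mathbf e_{b_0}\otimes h_y\otimes h_0\otimes u,\qquad J_{2y}u=\sum_b\mathbf e_b\otimes h_y\otimes h_y\otimes\mathsf Q_{yb}u,\qquad J_{3y}u=\mathbf e_{b_0}\otimes h_0\otimes h_y\otimes u.$$
These are isometries with mutually orthogonal ranges. Hence $\Delta=\sum_y(J_{2y}J_{1y}'+J_{3y}J_{2y}')$ is a contraction. Moreover,
$$\Delta J_{1y}=J_{2y},\qquad\Delta\Pi^bJ_{2y}=J_{3y}\mathsf Q_{yb},\qquad\Sigma_y\bar\Sigma_{\bar y}J_{3\bar y}=J_{1y}.$$

At the model pair, $\mathbf W\mathbf V=Z$ is the identity on copies of the root fibre, and $\mathcal Y$ preserves these copies. For $\xi=((J_{1y}\psi)_y,0)$, the three identities therefore give
$$(\mathcal YZ\Delta)^2\xi=((J_{1y}\mathcal W\psi)_y,0)=\beta\xi.$$
The matrix $\sum_kX_k\otimes\Delta\Pi_k=2\mathbf V\Delta\mathcal Y\mathbf W$ has the same nonzero eigenvalues as $2\mathcal YZ\Delta$. Its spectral radius is thus at least $2\sqrt\beta>1$. ∎

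## III. The Main Results

We begin with the analysis of a given protocol.

**Theorem 1.** There is an algorithm which, given a Turing machine $\mathfrak M$ and integers $r\ge1$ and $D\ge3$, returns rational matrices $A,A_0,B_1,B_2,C$ with $n_w=n_z=1$, and a rational static gain $K$, such that:

(a) If $\mathfrak M$ does not halt, then (7) holds on all networks of degree at most $D$, with one constant $c$.

(b) If $\mathfrak M$ halts, then $\mathcal J=\infty$ for some $\varphi\in\Xi_1$, some initial state, and some network of degree three with $L+G\ge I/5$.

*Proof.* Take the game (9) with $\varepsilon=(16(2r)^3)^{-2}$. Apply Lemma 3 with $2r$ in place of $r$, with $\bar\lambda=2D$, and with $(\ell_1,\ell_2)=(1,\Lambda)$. Evaluate the polynomials at $\Lambda=L$. For some $p\ge1$, each $X_k$ is a rational combination of words $W_p\cdots W_2L$ with $W_i\in\{I,L,G\}$.

We assign the frequency $k$ to $X_k$. For a rational $\delta\in(0,1/2)$, define
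$$t_k(s)=\frac{\delta s}{s^2+k^2},\qquad t=\sum_{k=1}^qt_k,\qquad f_k=\frac{t_k}{1+t}.$$
Since $t$ is positive real, $f_k$ is stable and strictly proper. For $1\le l\le q$, $f_k(\pm\mathrm jl)$ equals 1 if $l=k$ and 0 otherwise.

Let *band $k$* consist of the frequencies $\omega$ for which $k$ is the element of $\{1,\dots,q\}$ nearest to $|\omega|$. On the imaginary axis $t$ is imaginary, so $|1+t|\ge\max(1,|t|)$. Off band $k$, this gives $|f_k|\le|t_k|\le2\delta$. On band $k$, the identity $f_k=t/(1+t)-\sum_{l\ne k}f_l$ gives $|f_k|\le1+2q\delta$.

Realize $f_k$ by a rational triple $(A_k,b_k,c_k)$ with $A_k$ Hurwitz. For each word of $X_k$, introduce the cascade
$$\dot\xi_1=A_k\xi_1+Lb_kw,\qquad\dot\xi_i=A_k\xi_i+W_ib_kc_k\xi_{i-1}\quad(2\le i\le p).$$
Let $z$ be the sum of the outputs $c_k\xi_p$, weighted by the coefficients of the words. Then
$$T(s)=\sum_kf_k(s)^pX_k,\qquad\mathcal A=I\otimes F_0+L\otimes F_1+G\otimes F_2,$$
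where the $F_i$ are rational and independent of the network. This has the form (5), (6), with $A=F_0$, $B_1=I$, $K=F_2$ and $A_0=F_2-F_1$.

The matrix $\mathcal A$ is block triangular, with fixed Hurwitz diagonal blocks and uniformly bounded off-diagonal blocks. Hence $e^{\mathcal At}$ decays exponentially, uniformly over networks of degree at most $D$.

(a) On $L_2(\mathbb R)$, let $\Pi_k$ project onto band $k$. Let $\Psi$ be the Fourier multiplier equal to $f_k^p$ on band $k$. By the bounds above, we can compute $\delta$ so that, on all these networks,
$$\|\Psi\|\le2,\qquad\Big\|T-\sum_kX_k\otimes\Psi\Pi_k\Big\|\le\frac1{2r\kappa}.\tag{12}$$
For any $\Phi$ with $\|\Phi\|\le r$, Lemma 3(a) applied to $\Phi\Psi$ then gives $\|(I-\Phi T)^{-1}\|\le2\kappa$.

Let $\varphi\in\Xi_r$, and let $\Phi$ be $\varphi$ with input and output truncated to $[0,\tau]$. By causality, the truncation $w_\tau$ of $w$ satisfies $w_\tau=\Phi(Tw_\tau+z_0)$, where $z_0=\mathcal Ce^{\mathcal At}e(0)$. Hence $\|w_\tau\|_2\le2r\kappa\|z_0\|_2$ for every $\tau$. The uniform decay of $e^{\mathcal At}$ and the bound $\|M\|\le2D+1$ now give (7).

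(b) Take the network and the matrix $\Delta$ of Lemma 3(b). Let $\mathcal F\cong\mathbb R^q\otimes\mathbb R^2$ be the span of $\cos kt$ and $\sin kt$, $1\le k\le q$. Then $T_{\mathcal F}=\sum_kX_k\otimes\mathbf e_k\mathbf e_k'\otimes I_2$, so Lemma 1(i) applies with $\Delta\otimes I_2$. ∎

**Corollary 1.** Fix a finite $D\ge3$. The following hold even for scalar $\varphi$ and static protocols.

(i) No algorithm approximates $\gamma_D^*$ within a constant factor.

(ii) Consider any procedure, possibly nonterminating, that accepts only instances that are 1-robust on all networks of degree at most $D$. For every $r$, it fails to accept some instance that satisfies (7) uniformly on those networks. This applies, in particular, to any computable hierarchy of sufficient LMI conditions.

(iii) No computable function of the data bounds the size of the smallest network of degree at most $D$ on which 1-robustness fails, when such a network exists.

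*Proof.* Theorem 1 gives $\gamma_D^*\ge r$ in case (a) and $\gamma_D^*\le1$ in case (b), which proves (i). A procedure violating (ii) would recognize exactly the nonhalting machines, which is impossible.

For (iii), let $f$ be such a bound and take $r=1$. If $\mathrm{val}_f\le\varepsilon$, the proof of Theorem 1(a) applies to the networks with at most $f$ nodes. So $\mathfrak M$ halts exactly when $\mathrm{val}_f>\varepsilon$. This inequality is decidable by real quantifier elimination, a contradiction. ∎

Theorem 1 leaves open the possibility that a designer could avoid the difficulty by choosing another protocol. To exclude this, we use networks of large degree. We therefore replace $L$ by the uniformly bounded matrix
$$\Lambda=24(I-2S),\qquad S=(I+L)^{-1}.\tag{13}$$

**Lemma 4.** Suppose $\rho\big(\sum_kX_k(L_0,G_0)\otimes\Delta\Pi_k\big)>1$ for a network $(L_0,G_0)$ of degree at most three. Then $\rho\big(\sum_kX_k(\Lambda,G)\otimes\Delta\Pi_k\big)>1$ for some network, with $\Lambda$ given by (13).

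*Proof.* Put
$$H=2(I-L_0/24)^{-1}-I=I+2\sum_{i\ge1}(L_0/24)^i.$$
Then $24\big(I-2(I+H)^{-1}\big)=L_0$. The absolute row sums of $H-I$ are at most $2/3$. So the rational numbers $h_i=H_{ii}-\sum_{j\ne i}|H_{ij}|$ lie in $[1/3,5/3]$.

Choose a large integer $t$ that makes all $t|H_{ij}|$ and $th_i/2$ integers, and build a graph as follows.

- Replace node $i$ by two cliques $(i,+)$ and $(i,-)$ of size $t$, pinned exactly when $i$ is pinned.
- Join $(i,+)$ to $(i,-)$ by a matching of $th_i/2$ edges.
- For $i<j$ with $H_{ij}\ne0$, join $(i,\pm)$ to $(j,\mp\operatorname{sgn}H_{ij})$ by a matching of $t|H_{ij}|$ edges.

The graph is simple. It is connected because $H$, like $L_0$, is irreducible.

Let $P$ project onto the vectors that are constant on each clique. Then $L=t(I-P)+L_1$, where the Laplacian $L_1$ of the matchings is bounded independently of $t$. Block inversion gives
$$S=P(I+PL_1P)^{-1}P+O(1/t).$$
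In the basis of normalized clique indicators, $PL_1P$ does not depend on $t$ and commutes with the exchange of signs. On the vector with values $\pm u_i/\sqrt{2t}$, its quadratic form is
$$\sum_{i<j}|H_{ij}|\big(u_i+\operatorname{sgn}(H_{ij})u_j\big)^2+\sum_ih_iu_i^2=u'Hu.$$

Up to $O(1/t)$, the pair $(\Lambda,G)$ is therefore an orthogonal direct sum of $(L_0,G_0)$, one other fixed pair, and copies of the scalar pairs $(24,0)$ and $(24,1)$. The loop matrix of this direct sum consists of copies of at most four fixed matrices, and it has an eigenvalue outside the unit disc. On a small circle around that eigenvalue, its resolvent is bounded uniformly in $t$. For large $t$, the $O(1/t)$ perturbation leaves an eigenvalue inside the circle. ∎

**Theorem 2.** There is an algorithm which, given $\mathfrak M$ and an integer $r\ge1$, returns rational matrices $A,A_0,B_1,B_2,C,K_0$, with vector-valued $\varphi$, such that:

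(a) If $\mathfrak M$ does not halt, the static gain $K_0$ satisfies (7) on every network. The constant $c$ depends on the network only through its degree.

(b) If $\mathfrak M$ halts, every protocol (5), static or dynamic and of any order, fails to be 1-robust on some network.

In particular, solvability of Problem 1 is undecidable.

*Proof.* Take the game used for Theorem 1. Apply Lemma 3 with $2r$ in place of $r$, with $\bar\lambda=24$, and with the second choice of $(\ell_1,\ell_2)$. Under (13), $\ell_1=48S$ and $\ell_2=48SL$.

Since $G^2=G$, each $X_k$ is a rational combination of products of factors $S$ and $SG$, followed by $SL$. Assign one chain of coordinates to each product. This gives rational strictly lower triangular matrices $F_0,F_1$ of some size $n_1$, and rational $\hat B,\hat C$, such that on every network
$$X:=\mathrm{diag}(X_1,\dots,X_q)=\hat C\big(I-S(F_0+GF_1)\big)^{-1}SL\hat B.$$

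Let $e=(\xi_1,\xi_2,\xi_3,\xi_4)$, $w=(w_1,w_2)$ and $z=(z_1,z_2)$. In this proof, subscripts label channels rather than agents. The signals $w_1,z_1$ have $q$ components per agent, and the other channels and $v$ have $n_1$. Put $g=v-L\xi_1$. For rational $\sigma,\epsilon\in(0,1/2]$, define the plant
$$\begin{aligned}\dot\xi_1&=-(1-\sigma+L)\xi_1+F_0\xi_1+F_1g+L(\hat Bw_1+\epsilon w_2),\\ \dot\xi_2&=\sigma(v-\xi_2),\qquad\dot\xi_3=\sigma(\xi_1-\xi_3),\\ \dot\xi_4&=\sigma\big(v-2\xi_2-L(\xi_1-2\xi_3)-\xi_4\big),\\ z_1&=2\hat C\xi_3,\qquad z_2=\epsilon\xi_4.\end{aligned}\tag{14}$$
It has the form (6). For zero initial conditions, and whatever the protocol,
$$z_1=\frac{2\sigma}{s+\sigma}\hat C\xi_1,\qquad\xi_4=\frac{s-\sigma}{s+\sigma}\cdot\frac{\sigma}{s+\sigma}\,g.\tag{15}$$
The output $z_2$ penalizes $g$, while the zero at $s=\sigma$ hides $\xi_4$ from the protocol at that point. Set $K_0=[\,I\ 0\ 0\ 0\,]$.

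(a) Under $K_0$ we have $g=G\xi_1$. The matrix $\mathcal A$ is block triangular, with diagonal blocks $-(1-\sigma+L)$ and $-\sigma I$. So $e^{\mathcal At}$ decays exponentially, uniformly for each degree bound.

With $S_s=(s+1-\sigma+L)^{-1}$, we have $\xi_1=\mathcal P(s)(\hat Bw_1+\epsilon w_2)$, where
$$\mathcal P(s)=\sum_{i=0}^{n_1-1}\big(S_s(F_0+GF_1)\big)^iS_sL,\qquad\hat C\mathcal P(\sigma)\hat B=X.$$
On the imaginary axis, $\|S_s\|\le2$, $\|S_sL\|\le1$ and $S_s-S=(\sigma-s)S_sS$. Hence
$$\|\mathcal P(s)\|\le c_1,\qquad\|\mathcal P(s)-\mathcal P(\sigma)\|\le c_1|s-\sigma|,$$
with a computable $c_1$ independent of $\sigma$, $\epsilon$ and the network. Since $|s-\sigma|=|s+\sigma|$ on the axis, (15) gives
$$\Big\|T(s)-\mathrm{diag}\Big(\frac{2\sigma}{s+\sigma}X,\;0\Big)\Big\|\le c_2(\sigma+\epsilon),$$
where $c_2$ has the same properties.

Fix $\sigma$ and $\epsilon$ so that the right side is at most $1/(2r\kappa)$. Let $\Pi_k$ be the coordinate projections, with the last $n_1$ coordinates included in $\Pi_1$. Then (12) holds on every network, with $\Psi=\mathrm{diag}\big(\frac{2\sigma}{s+\sigma}I_q,0\big)$. The argument following (12) proves (7).

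(b) Suppose some protocol is 1-robust on every network. Taking $\varphi=0$ shows that $\mathcal A$ is always Hurwitz. We prove that the protocol acts like $K_0$ at $s=\sigma$.

Suppose $Lu=\lambda u$ and $Gu=0$ with $u\ne0$. The closed loop then leaves invariant the signals with node profile $u$, and on them it reduces to a single-agent system with $L=M=\lambda$. Call this system *mode $\lambda$*.

*Step 1: the protocol has no pole at $\sigma$.* A path with an odd number $N$ of nodes, pinned at its middle, has the mode $\lambda=2-2\cos(\pi/N)$. As $\lambda\to0$, the Hurwitz state matrices of these modes tend to $\begin{bmatrix}A&B_1C_c\\0&A_c\end{bmatrix}$. So $\sigma$ is not an eigenvalue of $A_c$.

At $s=\sigma$, (14) gives $\xi_2=v/2$, $\xi_3=\xi_1/2$ and $\xi_4=0$. Hence the closed-loop responses at $\sigma$ satisfy
$$v=M(K_1\xi_1+K_2v),\tag{16}$$
where $K_1$ and $K_2$ do not depend on the network.

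*Step 2: $K_1=I$ and $K_2=0$.* The complete graph on $\lambda\ge3$ nodes, with one node pinned, has mode $\lambda$. By Lemma 1(ii) with $\Delta$ of rank one, the transfer matrix of this mode has $H_\infty$ norm at most 1.

Let $\hat\xi_\lambda$ and $\hat g_\lambda$ be the values at $\sigma$ of its transfer matrices from $w_2$ to $\xi_1$ and to $g$. Both transfer matrices are stable. Removing the all-pass factor in (15) and applying the maximum principle gives $\|\hat g_\lambda\|\le2/\epsilon$. The first equation of (14) reads
$$(1+\lambda-F_0)\hat\xi_\lambda=F_1\hat g_\lambda+\epsilon\lambda I,$$
so $\hat\xi_\lambda\to\epsilon I$ as $\lambda\to\infty$. Equation (16) becomes
$$\lambda\hat\xi_\lambda+\hat g_\lambda=\lambda K_1\hat\xi_\lambda+\lambda K_2(\lambda\hat\xi_\lambda+\hat g_\lambda).$$
Dividing by $\lambda^2$ and letting $\lambda\to\infty$ gives $K_2=0$. Dividing by $\lambda$ and taking the limit then gives $K_1=I$.

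*Step 3: contradiction.* On every network we now have $v=M\xi_1$ at $s=\sigma$. The block of $T(\sigma)$ from $w_1$ to $z_1$ is therefore $X$. If $\mathfrak M$ halts, Lemmas 3(b) and 4 give a network and a contraction $\Delta$ with $\rho\big((I_N\otimes\Delta)(X\otimes I_d)\big)>1$. Extend $\Delta$ by zero on the second channel. Lemma 1(ii) then contradicts 1-robustness. ∎

The last result shows why the known coupling appears in these theorems. It is an elementary modal small-gain argument in the spirit of [4], [5].

**Theorem 3.** Let $A_0=0$, and let $A+\lambda B_1K$ be Hurwitz for all $\lambda>0$. Then the static protocol $K$ has
$$\frac1{\gamma_\infty^*}=\sup_{\lambda>0}\lambda\|H_\lambda\|_\infty,\qquad H_\lambda(s)=C(sI-A-\lambda B_1K)^{-1}B_2.\tag{17}$$

*Proof.* In the variables $L^{1/2}w$ and $L^{1/2}z$, the uncertainty is still $\varphi$. The transfer matrix is $L^{1/2}H_ML^{1/2}$, where $H_M$ is defined by diagonalizing $M$. Since $L\le M$, its norm is at most the right side of (17). The small-gain theorem gives one inequality.

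Conversely, take the Cartesian product of a connected graph with a long path having an odd number of nodes, and pin one node of the middle layer. This network has modes arbitrarily close to each Laplacian eigenvalue of the first graph. Products of paths show that these eigenvalues are dense in $[0,\infty)$. Lemma 1(ii) and continuity in $\lambda$ give the other inequality. ∎

## IV. Example

Consider the pendulums of [1], with the uncertain spring acting on relative angles:
$$A=\begin{bmatrix}0&1\\-10&0\end{bmatrix},\qquad B_1=\begin{bmatrix}0\\-4\end{bmatrix},\qquad B_2=\begin{bmatrix}0\\1\end{bmatrix},\qquad C=[\,1\ \ 0\,],\qquad A_0=0.$$
For $K=[k_1\ k_2]$ with positive entries, (17) gives
$$\gamma_\infty^*=\inf_{\lambda>0,\ \omega}\Big|\frac{10-\omega^2}{\lambda}+4k_1+4k_2\mathrm j\omega\Big|=4\min\big(k_1,\sqrt{10}\,k_2\big).$$
The two terms come from the ranges $\omega^2\le10$ and $\omega^2>10$. The gains $[3.9870\ \ 4.5178]$ and $[1.3758\ \ 10.4192]$ reported in [1] thus have margins $15.948$ and $5.5032$ over all networks.

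With $A_0\ne0$, modal reasoning can fail already for two agents. The cascade construction of Theorem 1, with $1/(s+1)$ in place of $f_k$, realizes
$$T(s)=(s+1)^{-5}(GL-LG)'(GL-LG)L.$$
This vanishes on every common eigenvector of $L$ and $G$, so a test based on these modes predicts an infinite margin. For two agents with one pinned, however, $GL-LG$ is orthogonal and $T(0)=L$. The margin is therefore at most $1/2$. Here a small network exposes the error. By Corollary 1(iii), there is in general no computable limit on how large the first such network can be.

## V. Conclusions

For agents with a known coupling and a shared linear time-varying uncertainty, the stability margin over networks of degree at most three cannot be approximated within any constant factor. Every algorithmic sufficient condition for robust tracking on that class is consequently unboundedly conservative. Over all networks, and with vector uncertainty, the existence of a robust protocol of the form (5) is undecidable.

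The constructions use agents of unbounded dimension, and an uncertainty that has memory and is identical on all edges. They do not cover time-invariant or edge-dependent uncertainty. The synthesis result also needs unbounded degree, and its bounded-degree version remains open.
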